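# Halving the Cake: Which Constants Does Envy-Freeness Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Envy-free cake-cutting protocols ask agents to cut pieces into equal parts, so their programs contain constants such as 1/2 and 1/3. We determine which constants are needed when the whole cake must be allocated.

Suppose agents can compare pieces, trim one piece to match another, and split a piece into $p$ equal parts for each prime $p$ in a set $S$. We prove that an envy-free protocol for $n$ agents exists if and only if **$n$ is not a sum of primes outside $S$**, with repetitions allowed. The protocol can then be taken to be bounded. The same criterion governs programs in the language Slice that use addition, subtraction, multiplication, and constants in $\mathbb Z[1/S]$. Thus halving suffices for four agents but not for eight, and the constants in such a program for $n$ agents must have common denominator $2^{\Omega(n)}$.

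## 1 Introduction

Imagine a group of people who can halve a piece of cake, compare two pieces, and trim the better piece to match the worse. Can they share a whole cake so that nobody envies anybody else? Two people can, by cutting and choosing. Three people with identical tastes cannot, since they have no way to make a third. What about four people, or eight?

This question comes from Slice, a language for fair division designed by Bertram, Levinson, and Hsu [2023]. They introduce protocols through four actions: Split (into two equal parts), Trim, Compare, and Select. Their core language then allows marks at arbitrary numerical targets, and their three-agent programs use the constants 1/3 and 2/3. We ask which such constants an envy-free program must contain.

### 1.1 Equal Splits in Envy-Free Protocols

One requirement is easy to see. If all $n$ agents are identical, each must receive exactly $1/n$, so the protocol must be able to divide by the prime factors of $n$.

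Known protocols use more. They allocate part of the cake, let some agents leave, and continue with the others, however many remain. For example, the four-agent protocol of Aziz and Mackenzie [2016a] can finish with a three-agent division, which begins by cutting thirds. It is not clear whether these further divisions are necessary or merely convenient.

### 1.2 Our Work: An Arithmetic Criterion

We show that the answer depends on the ways of writing $n$ as a *sum* of primes. A protocol exists exactly when every such sum contains an available prime. Here are some instances.

| Available equal splits | Numbers of agents that can share a whole cake without envy |
|---|---|
| 2 | 1, 2, 4 |
| 3 | 1, 3 |
| 5 | 1 |
| 2, 3 | 1, 2, 3, 4, 6, 8, 9 |
| 2, 5 | 1, 2, 4, 5, 8 |
| 2, 3, 5 | 1, 2, 3, 4, 5, 6, 8, 9, 10, 12, 15, 16 |

Four agents never need thirds. Five agents need more than fifths. Eight agents need halves together with either thirds or fifths, so there need not be a unique minimal set of constants.

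**Outline.** Section 2 gives the model, the main theorem, and a small example. We then make three contributions.

- When the criterion fails, we construct one fixed profile of valuations on which no sequence of permitted cuts yields a complete envy-free allocation (Section 3).
- When it holds, we give a bounded protocol, by controlling which agents remain at each recursive call (Section 4).
- We show that the least number of primes needed is $\Theta(n/\log n)$, and we give the corresponding criteria for subroutines, free disposal, and integer entitlements (Section 5).

Sections 6 and 7 discuss earlier work and open questions.

## 2 Preliminaries and a Toy Example

### 2.1 Mathematical Preliminaries

**Cakes and pieces.** The cake is $[0,1]$. A *piece* is a finite list of non-overlapping intervals. We ignore endpoints, so a piece of length zero is *empty*. A *prefix* of a piece is obtained by passing a knife through its intervals in the listed order and stopping somewhere.

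**Agents and valuations.** Agent $a$ has a nonnegative additive valuation $V_a$ with $V_a([0,1])=1$, whose distribution function $x\mapsto V_a([0,x])$ is continuous. The agent is *hungry* if every nonempty piece has positive value. Our main theorem does not assume hunger.

**Allocations and envy-freeness.** An *allocation* gives disjoint pieces $X_a$ to the agents. The unallocated cake $W$ is the *residue*. The allocation is

- *complete* if $W$ is empty;
- *envy-free* if $V_a(X_a)\ge V_a(X_b)$ for all $a,b$;
- *proportional* if $V_a(X_a)\ge 1/n$ for all $a$.

Agent $a$ *dominates* $b$ if $V_a(X_a)\ge V_a(X_b)+V_a(W)$. A group $A$ dominates a group $B$ if this holds for all $a\in A$ and $b\in B$.

### 2.2 Protocols and Programs

Let $S$ be a set of primes. An *$S$-protocol* may ask any agent $a$ to perform the following actions.

- **Split.** Cut a piece into $p$ consecutive parts of equal value, for some $p\in S$.
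- **Trim.** Given pieces with $V_a(P)\ge V_a(Q)$, cut a prefix of $P$ worth $V_a(Q)$.
- **Compare.** Report whether $V_a(P)\ge V_a(Q)$.

Select is repeated comparison, so the four actions of Bertram et al. correspond to $S=\{2\}$. The protocol sees the comparison results and the left-to-right order of all cuts. It may form pieces from any intervals between existing cut points. It must be correct for all valid answers, and it is *bounded* if its number of actions is bounded independently of the valuations.

Slice is a loop-free language with conditionals, tuples, and an operation that divides an interval at a given point. It has two queries: $\mathsf{eval}_a(I)$ returns $V_a(I)$, and $\mathsf{mark}_a(\ell,v)$ returns any $r$ with $V_a([\ell,r])=v$.

For a subring $R\subseteq\mathbb R$, an *$R$-program* is a Slice program whose numerical constants lie in $R$ and whose primitive operations are $+,-,\times$, comparisons, and Boolean operations. Dividing by 3 counts as using the constant $1/3$. General division is excluded, since it would generate every rational constant.

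**Definition 2.1.** A positive integer is *good* for $S$ if it is not a sum of one or more primes outside $S$, with repetitions allowed.

**Theorem 2.2.** *Let $R\subseteq\mathbb R$ be a countable subring, and let $S$ be the set of primes invertible in $R$. For every $n\ge1$, the following are equivalent.*

1. *The number $n$ is good for $S$.*
2. *Some bounded $S$-protocol always returns a complete envy-free allocation for $n$ agents.*
3. *Some $R$-program never gets stuck and always returns such an allocation.*
4. *Some $S$-protocol, bounded or not, always terminates with such an allocation.*

Every set $S$ arises, by taking $R=\mathbb Z[1/S]$. Our proof of the equivalence is self-contained. Using a trimming algorithm of Aziz [2026], we also show that $n^{O(1)}$ actions suffice in (2).

### 2.3 Toy Example: Four Agents and Eight Agents

We illustrate both directions informally, with $S=\{2\}$.

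Suppose four agents reach an envy-free allocation in which one dominates the other three. The usual next step divides the residue among those three, and this needs thirds. Instead, let the three share only *most* of the residue, which halving and trimming can achieve. Their gains soon exceed the value of what remains. They now dominate the first agent, who can take the rest.

Next suppose that eight agents consist of three copies of one person and five copies of another. The first group's total share must be cut into three equal parts, and the second group's into five. Consider the last cut that separates the two groups. Whoever makes it can arrange for their own group's total to be divisible, by using Trim to copy a piece. But the cut gives the other group a new, unrelated total, which halving cannot divide by three or by five.

## 3 Valuations That Defeat Every Program

We make "unrelated" precise through algebraic independence.

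**Theorem 3.1.** *Let $R\subseteq\mathbb R$ be a countable subring, and let $n_1,\dots,n_r$ be positive integers that are not invertible in $R$. There are a countable ring $\Lambda$ with $R\subseteq\Lambda\subseteq\mathbb R$ and hungry valuations $V_1,\dots,V_r$ with the following properties.*

*(a) The distribution function $F_i$ of each $V_i$ maps $\Lambda\cap[0,1]$ onto itself.*

*(b) For every partition of the cake into nonempty pieces $U_1,\dots,U_r$ with endpoints in $\Lambda$, some $i$ has $V_i(U_i)\notin n_i\Lambda$.*

*Proof.* We build a chain of points $z=(z_0,\dots,z_r)$ in $[0,1]^{r+1}$ that is strictly increasing in every coordinate. Coordinate 0 will be a position in the cake, and coordinate $i$ will be $F_i$ at that position.

Start with $(0,\dots,0)$ and $(1,\dots,1)$. Put $\Lambda_0=R[\xi]$, where $\xi\in(0,1)$ is transcendental over $R$.

Step $t$ serves a *request* $(i,\tau)$, where $0\le i\le r$ and $\tau\in\Lambda_{t-1}\cap(0,1)$ is not yet the $i$th coordinate of any point. Let $u,v$ be the consecutive points with $u_i<\tau<v_i$. Insert a point $z^t$ with $z^t_i=\tau$. Choose its other coordinates $z^t_j\in(u_j,v_j)$ to be algebraically independent over $\Lambda_{t-1}$, which is possible because that ring is countable. Adjoin these coordinates to obtain $\Lambda_t$.

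Each step creates countably many new requests. We schedule the steps so that every request is eventually served. The union $\Lambda=\bigcup_t\Lambda_t$ is then a polynomial ring over $R$, whose variables are $\xi$ and the freely chosen coordinates.

Each coordinate maps the final chain increasingly onto $\Lambda\cap[0,1]$. This set is dense, since $\Lambda$ contains all integer multiples of all powers of $\xi$. Hence $z_0\mapsto z_i$ extends to an increasing homeomorphism $F_i$ of $[0,1]$. This defines $V_i$ and proves (a).

For (b), suppose that $V_i(U_i)\in n_i\Lambda$ for every $i$. If $r=1$, then $1\in n_1\Lambda$. Comparing constant terms makes $n_1$ invertible in $R$, a contradiction.

If $r\ge2$, call a position a *border* when different pieces lie immediately to its left and right. The borders form a finite nonempty set. Let $z_0^t$ be the border constructed last, and let $(i,\tau)$ be the request that created it. At least one of the two adjacent pieces, say $U_j$, has $j\ne i$.

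The value $V_j(U_j)$ is a signed sum of values of $F_j$ at borders and at the ends of the cake. Our border occurs exactly once, and every other term was constructed earlier. Therefore

$$V_j(U_j)=\pm z^t_j+c,\qquad c\in\Lambda_{t-1}.$$

Since $j\neq i$, the number $z_j^t$ is one of the variables of $\Lambda$. Comparing its coefficients gives $\pm1\in n_jR$, again a contradiction. ∎

**Corollary 3.2.** *Let $R$ and $S$ be as in Theorem 2.2. If $n$ is not good, there is a profile of $n$ hungry agents on which no execution of any $R$-program or $S$-protocol returns a complete envy-free allocation.*

*Proof.* Write $n=n_1+\dots+n_r$ as a sum of primes outside $S$. Give $n_i$ agents the valuation $V_i$ from Theorem 3.1.

Every number computed by an $R$-program on this profile lies in $\Lambda$, by induction on the execution. Constants and arithmetic stay in $\Lambda$. An eval returns $F_i(y)-F_i(x)$, and a mark returns $F_i^{-1}(F_i(\ell)+v)$, so both stay in $\Lambda$ by (a). The same holds for the cuts of an $S$-protocol, since each is a mark whose target is an $R$-linear combination of values of existing intervals.

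Now take a complete envy-free allocation with endpoints in $\Lambda$. It is proportional, so all pieces are nonempty. The members of group $i$ have the same valuation, so their pieces have a common value $\lambda_i\in\Lambda$. Their union $U_i$ satisfies $V_i(U_i)=n_i\lambda_i$. This holds for every $i$, contradicting (b). ∎

This proves (3)⇒(1) and (4)⇒(1). The profile is fixed, so neither random choices of actions nor advance knowledge of the valuations can help.

## 4 A Protocol for Every Good Number

### 4.1 Building Blocks

We first dispose of zero-valued intervals and non-unique cuts. The proofs of Lemmas 4.1–4.3 are in Appendix A.

**Lemma 4.1 (Hunger).** *Consider a guarantee consisting of weak linear inequalities in the agents' values of the allocated pieces, possibly together with completeness. Suppose an $S$-protocol achieves it for $n$ hungry agents with at most $T$ actions and cuts. Then an $S$-protocol achieves it for all valuations and all valid answers with $(nT)^{O(1)}$ actions.*

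We may therefore design our protocol for hungry agents. Fix $m\ge2$ with all its prime factors in $S$. By composing Splits, an agent can cut a piece into $m^t$ equal parts for any $t$.

Given $k$ agents and $k$ disjoint nonempty pieces, a *certified trimming* gives each agent a prefix of a different piece, without envy, subject to one further condition:

> For every nonempty set $J$ of shortened pieces, some agent holding a piece outside $J$ is indifferent between their own prefix and a prefix in $J$.

Applying the condition to the set of all pieces shows that some piece stays whole.

**Lemma 4.2 (Trimming).** *For $k\le m$ hungry agents, a bounded $S$-protocol finds a certified trimming. Using the algorithm of Aziz [2026], $m^{O(1)}$ actions suffice.*

Let $B$ be any nonempty group of at most $m$ agents, and let $W$ be a piece. We use two routines, both of which do nothing when $W$ is empty.

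**Core.** A cutter $c\in B$ splits $W$ into $m$ equal parts. The group takes a certified trimming $Y$ of the first $|B|$ parts. One part stays whole and $c$ has no envy, so

$$V_c(Y_c)=V_c(W)/m. \tag{1}$$

**Shrink.** Run Core on successive residues, with each member of $B$ cutting $m^2$ times. The combined allocation is envy-free within $B$. Since $(1-1/m)^{m^2}\le1/m$, its residue $W'$ satisfies

$$V_b(W')\le V_b(W)/m\qquad(b\in B). \tag{2}$$

Neither routine divides by $|B|$.

**Lemma 4.3 (Separation).** *For $m$ hungry agents and any piece, an $S$-protocol finds an envy-free allocation of part or all of that piece, and a partition of the agents into nonempty groups $A,B$ such that $A$ dominates $B$. It uses $m^{O(1)}$ certified trimmings and other actions.*

Separation is the main step in existing bounded protocols. Our proof combines their ideas and checks that no division other than by $m$ is required.

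### 4.2 Choosing Who Remains

Separation gives no control over the size of $B$. The next lemma lets us continue with either group.

**Lemma 4.4 (Reversal).** *Suppose that nonempty groups $A,B$ partition the $m$ agents, and that $A$ dominates $B$ in an envy-free allocation with residue $W$. After adding the result of Shrink for $B$ on $W$, the allocation is envy-free and $B$ dominates $A$.*

*Proof.* Members of $A$ have no envy, because they dominated everyone who received more cake. Members of $B$ have no envy, because the additions are envy-free within $B$ and nobody else receives anything.

Let $Y_b$ be the addition for $b\in B$, and let $W'$ be the new residue. By envy-freeness of the additions and (2),

$$V_b(Y_b)\ge\frac{V_b(W)-V_b(W')}{|B|}\ge\frac{m-1}{|B|}\,V_b(W')\ge V_b(W').$$

Agent $b$ did not envy any member of $A$ before receiving $Y_b$, so $b$ now dominates them all. ∎

*Proof of (1)⇒(2).* We show by induction that $m$ hungry agents can divide any piece completely and without envy whenever $m$ is good. A single agent takes the whole piece.

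Let $m\ge2$ be good. Every prime factor $p$ of $m$ lies in $S$, since $m=p+\dots+p$. We can therefore apply Lemma 4.3 to obtain groups $A$ and $B$.

At least one of $|A|$ and $|B|$ is good. Otherwise both would be sums of primes outside $S$, and so would $m$. Using Lemma 4.4 if necessary, arrange for a group of good size to be the dominated one. Divide the residue among its members by induction.

The result is complete. The members of this group have no envy, since they received envy-free additions and the others received nothing. The others have no envy, by domination.

The recursion has depth less than $n$, and Lemma 4.1 removes the assumption of hunger. With the second part of Lemma 4.2, the total number of actions is $n^{O(1)}$. ∎

### 4.3 From Protocols to Programs

The implication (2)⇒(4) is immediate. It remains to prove (2)⇒(3).

A bounded protocol is a finite tree, since each action has finitely many observable outcomes. We write this tree as nested conditionals. A Compare becomes a comparison between sums of evals.

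For each cut of a Split or Trim, comparisons identify an interval $[\ell,r]$ of the piece in which the target value is reached. The program calls $\mathsf{mark}_a(\ell,v)$, where $v$ is the value still required. This $v$ is a $\mathbb Z[1/S]$-linear combination of evals, and $0\le v\le V_a([\ell,r])$, so the call cannot get stuck. If the mark lies beyond $r$, the program uses $r$, which gives the same value.

At each leaf, the program divides the cake at the cuts and returns the pieces, padded with empty intervals to a common type. Besides integers, it needs only the constants $1/p$ for $p\in S$ with $p\le n$. This completes the proof of Theorem 2.2. ∎

## 5 Consequences and Variations

### 5.1 How Many Constants?

Any two distinct primes generate all large integers under addition. So no finite stock of constants serves infinitely many $n$. The required growth is as follows.

**Corollary 5.1.** *The least size of a set $S$ for which $n$ is good is $\Theta(n/\log n)$. Among $\mathbb Q$-programs that always return a complete envy-free allocation for $n$ agents, the smallest possible common denominator of the constants is $2^{\Theta(n)}$.*

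The proof, which uses Vinogradov's three-primes theorem, is in Appendix A.

### 5.2 Protocols as Subroutines

Suppose Split is replaced by a subroutine. Given a piece and a list of at most $k$ agents, with repetitions allowed, the subroutine returns some complete envy-free allocation of that piece.

**Corollary 5.2.** *This subroutine, Trim, and Compare suffice for a complete envy-free protocol for $n$ agents if and only if $n$ is not a sum of primes greater than $k$.*

*Proof.* Let $S$ be the primes up to $k$. Calling the subroutine on a piece $P$ and $p$ copies of agent $a$ produces a piece worth $V_a(P)/p$. Trims then implement Split, which proves sufficiency.

Conversely, every number up to $k$ is good. On the profile of Corollary 3.2, we can therefore answer each call by running the $S$-protocol of Section 4. With these answers, the whole execution is one of an $S$-protocol. ∎

### 5.3 Free Disposal and Proportionality

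The additive condition arises only when completeness and envy-freeness are required together.

**Corollary 5.3.** *Each of the following can be guaranteed by an $S$-protocol, or by an $R$-program, exactly when every prime factor of $n$ lies in $S$:*

- *an envy-free and proportional allocation, not necessarily complete;*
- *a complete proportional allocation.*

*Proof.* For $n\geq2$, let each agent cut once in Core on successive residues, with $m=n$, as in Aziz and Mackenzie [2016b]. When $c$ cuts, envy-freeness ensures that $c$ holds at least $1/n$ of the value allocated so far. By (1), $c$ then receives $1/n$ of the residue. The result is envy-free and proportional. Giving the last residue to anyone makes it complete and proportional. Apply Lemma 4.1 and Section 4.3.

Conversely, suppose $n$ is not invertible in $R$. Give all agents the valuation from Theorem 3.1 with $r=1$ and $n_1=n$. Proportionality forces every share to be worth exactly $1/n$, which does not lie in $\Lambda$. ∎

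### 5.4 Unequal Entitlements

Give the agents positive integer weights $w_a$. *Weighted envy-freeness* requires $V_a(X_a)/w_a\ge V_a(X_b)/w_b$. For a nonempty group $G$, put

$$d_G=\gcd(w_a:a\in G),\qquad \iota(G)=\frac{1}{d_G}\sum_{a\in G}w_a .$$

**Theorem 5.4.** *A bounded $S$-protocol, or an $R$-program, can guarantee a complete weighted envy-free allocation if and only if every partition of the agents has a block $G$ with $\iota(G)$ invertible in $R$.*

*Proof.* Suppose a partition $G_1,\dots,G_r$ violates the condition. Apply Theorem 3.1 with $n_i=\iota(G_i)$, and give group $G_i$ the valuation $V_i$. In a complete weighted envy-free output, its members receive positive values $w_at_i\in\Lambda$ for a common $t_i$. Bézout's identity gives $d_{G_i}t_i\in\Lambda$. Every group's total thus lies in $n_i\Lambda$, contradicting (b).

Conversely, suppose a group $G$ of at least two hungry agents satisfies the condition. The one-block partition shows that $m=\iota(G)$ is invertible. Replace each $a$ by $w_a/d_G$ copies and apply Lemma 4.3. If the residue is empty, merge the pieces of each agent's copies and stop.

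Otherwise no copy dominates another copy of the same agent, so $A,B$ induce a partition of $G$. One side satisfies the condition, since violating partitions of both sides would combine into one of $G$. Make that side dominated by Lemma 4.4, merge the copies, and recurse on it.

Merging gives a weighted envy-free allocation, and domination between the copies protects the departing agents. A single agent takes the whole residue. Lemma 4.1 and Section 4.3 finish the proof. ∎

For example, halving does not suffice for the weights $1,1,2,4$, although their sum is 8. The blocks with weights $(1,2)$ and $(1,4)$ have $\iota=3$ and $\iota=5$.

## 6 Related Work

**Languages for fair division.** Bertram, Levinson, and Hsu [2023] verify a given Slice program through logical constraints. Bertram, Lai, and Hsu [2024] make verification decidable for programs with linear arithmetic. Our question is which fragments of the language contain a correct program at all. We know of no earlier classification by the available equal splits.

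**Algebraic impossibility results.** The closest lower bounds are those of Chèze [2019], who uses field extensions to give explicit valuations for which a connected equitable division cannot be computed. His model contains all rational constants, whereas our obstruction is divisibility in a ring. Examining a last cut that another agent values unpredictably is familiar from the impossibility of exact division [Robertson and Webb 1998].

**Bounded protocols.** Domination is the irrevocable advantage of Brams and Taylor [1995]. Core, the recursion on a dominated group, and infinitesimal tie-breaking come from Aziz and Mackenzie [2016b].

In Lemma 4.2, the search over orders is due to Dehghani et al. [2018]. Our existence proof follows Psomas [2026] in using the envy-cycle method of Lipton et al. [2004]. In Lemma 4.3, the separation of small and large advantages comes from Ye and Bai [2026], as presented by Mackenzie and Suzuki [2026]. The rotation and the round-robin repair follow Psomas. Aziz [2026] gives a deterministic polynomial protocol with unrestricted queries.

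These protocols recurse on whichever group becomes dominated. Our additions are the restriction on splits, and the use of reversal to choose the group.

**Finite axioms of choice.** Our criterion has appeared in set theory. Mostowski [1945] showed that choice for families of sets of size at most $k$ implies choice for $n$-element sets exactly when $n$ is not a sum of primes greater than $k$ (see Jech [1973, Chapter 7]). Corollary 5.2 has the same condition, and our four-agent protocol parallels Tarski's deduction of choice for quadruples from choice for pairs. We do not use these results.

## 7 Conclusion and Future Directions

With comparison and trimming available, $n$ agents can share a whole cake without envy exactly when their equal splits meet every expression of $n$ as a sum of primes. Three questions remain open.

**Dividing chores.** The proof of Corollary 3.2 rests on ties between identical agents, which also arise when the cake is undesirable. Does the same criterion suffice in that setting?

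**Individual abilities.** We let every agent perform the same splits. What is the criterion when each agent has their own set of primes?

**Other libraries.** Corollary 5.2 supplies subroutines for all group sizes up to $k$. Which protocols can be built from subroutines for an arbitrary set of sizes?

## A Omitted Proofs

### A.1 Proof of Lemma 4.1

We run the given protocol on a virtual cake. Its cuts divide that cake into cells. Each cell $c$ corresponds to a real interval $I_c$, possibly empty, and these intervals partition the real cake in the same order.

Agent $a$'s virtual value of $c$ is $V_a(I_c)+\varepsilon u_a(c)$. Here $\varepsilon$ is a positive infinitesimal, and $u_a(c)$ is a rational number known to the protocol. Initially there is one cell, with $u_a=0$. We keep every virtual cell value positive.

To compare virtual values, we compare the real parts in both directions and break a tie by the coefficients of $\varepsilon$.

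A virtual cut by $a$ asks for a prefix of value $V_a(Q)+\varepsilon u$, where the real piece $Q$ and the number $u$ are known. For a Split, we obtain $Q$ by first performing the corresponding real Split. Comparisons locate the end of the desired prefix. If it ends at a cell boundary, no cut is needed.

Otherwise it ends inside a cell $c$. Trim the real list up to and including $I_c$ to the value of $Q$. If the answer lies before $I_c$, move it to the left end of $I_c$, which leaves its value to $a$ unchanged. This cuts $I_c$ in two.

Divide $u_a(c)$ so that the virtual target is met exactly. Both new cells then have positive virtual value to $a$. For each other agent $b$, test which of the two real parts have value zero. If exactly one does, give it coefficient 1 and give the other $u_b(c)-1$. Otherwise divide $u_b(c)$ equally. In each case both virtual values are positive.

A finite stretch of the simulation involves finitely many inequalities, all valid for sufficiently small real $\varepsilon>0$. For such $\varepsilon$, it is a genuine execution on hungry piecewise-constant valuations. The simulation therefore stops within the original bound, and its output satisfies the required inequalities for all small $\varepsilon$. Letting $\varepsilon\to0$ proves them for the real pieces. Completeness transfers directly.

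There are at most $T+1$ cells, so the overhead is polynomial. ∎

### A.2 Proof of Lemma 4.2

**An extension property.** Suppose some agents hold pieces without envy, and the pieces have disjoint nonempty continuations. We claim that the pieces can be lengthened and reassigned without envy so that some continuation is used entirely.

Divide each continuation into $N$ slices of equal length. Rotate pieces along envy cycles until none remains, and then add the next slice to an unenvied piece. Repeat until some continuation is exhausted.

No agent's value ever falls, so an agent's envy of a piece is at most their value of its last added slice. By uniform continuity, this bound tends to zero as $N\to\infty$. A convergent subsequence with a fixed assignment and a fixed exhausted continuation proves the claim. Every agent ends at least as well off as before.

**Existence.** The envy-free assignments of prefixes form a compact set, which contains the assignment of empty prefixes. Choose one of greatest total length.

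Suppose a set $J$ violates the certification condition. Every holder outside $J$ strictly prefers their own prefix to those in $J$. This remains true if the prefixes in $J$ are lengthened slightly. Applying the extension property to the holders of $J$, with short continuations, gives an envy-free assignment of greater total length. This is a contradiction, so the assignment is certified.

**A bounded search.** In a certified trimming, list the whole pieces first. Then repeatedly append a piece whose prefix some earlier holder values exactly as their own. By hunger, each prefix is the longest prefix of its piece that no earlier holder envies.

For each of the $(k!)^2$ pairs of orders on agents and pieces, construct prefixes by this rule, using Compare and Trim. At least one result is envy-free, and comparisons identify it. Any envy-free result is certified, because the first member of any set $J$ of shortened pieces was trimmed to a tie with an earlier holder.

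**A polynomial bound.** We use the following result [Aziz 2026, Lemma 7]. A deterministic algorithm finds a certified trimming of $k$ ordered pieces among $k$ agents, whose valuations need not be normalized, with $O(k^5\log k)$ eval and mark queries once the values of the input intervals are recorded. It keeps suffixes, which is equivalent to keeping prefixes after reflection.

We run this algorithm on $k$ virtual intervals, one for each real piece, and maintain two kinds of records:

- for each piece, a finite order-preserving correspondence between virtual positions and real prefixes, beginning with the two ends;
- for each agent, a finite order-preserving correspondence between virtual values and the values of known real pieces, beginning with zero and the empty piece.

Whenever a real prefix is recorded, each agent compares it with their recorded pieces. We assign it a virtual value in the same order position, respecting ties.

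If the algorithm names a new position, we Split the real gap between the neighboring recorded prefixes and use the first cut. If it names a new value between those represented by $Q_1$ and $Q_2$, the agent Trims $Q_2$ to match $Q_1$, Splits the removed part, and restores one of the resulting parts. This gives a real piece of strictly intermediate value.

Every query reduces to $O(k)$ queries on prefixes. An eval is answered from the records. For a mark, we record its target value, Trim the real piece to the corresponding reference, and assign the resulting prefix a virtual position in the correct order.

Linear interpolation of the records gives hungry virtual valuations consistent with all answers. So the algorithm stops within its query bound. We record its output positions in the same way, and the output is a certified trimming for the interpolated valuations.

Being a certified trimming depends only on which pieces are whole and on each agent's ordering of the prefixes. The records preserve both, so the real prefixes also form a certified trimming. Each query costs polynomially many actions. ∎

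### A.3 Proof of Lemma 4.3

We first show how to remove a small amount of envy.

**Lemma A.1 (Repair).** *Let $D_1,\dots,D_m$ be an allocation to hungry agents with nonempty residue $U$, such that*

$$V_i(D_i)\ge V_i(D_j)-m^{-5}V_i(U)\qquad\text{for all }i,j.$$

*With one certified trimming and $m^{O(1)}$ other actions, we can enlarge the pieces $D_j$ by parts of $U$ and reassign them without envy.*

*Proof.* For the analysis, rescale so that $V_i(U)=1$. Each agent splits $U$ into $m^3$ equal consecutive parts. Together the cuts make between $m^3$ and $m^4$ cells, each worth at most $m^{-3}$ to everyone.

For $m-1$ rounds, the agents take turns picking a favorite remaining cell. Fewer than $m^2$ cells are taken, so the remaining cells are always worth more than $1/2$ to everyone. Each pick is thus worth more than $1/(2m^4)\ge m^{-5}$ to its picker.

Write $Q_{i,1},\dots,Q_{i,m-1}$ for the cells of agent $i$, in reverse order of picking. Then

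$$V_i(Q_{i,1})>m^{-5},\qquad V_i(Q_{i,s+1})\ge V_i(Q_{j,s}). \tag{3}$$

Take a certified trimming of the lists $(D_j,Q_{j,1},\dots,Q_{j,m-1})$, and let $Z_j$ be the prefix kept from list $j$. We must show that $Z_j$ contains $D_j$.

Give $Z_j$ level $-1$ if it does not. Otherwise, let its level be the number of whole cells it contains. Some list stays whole, so level $m-1$ occurs. If level $-1$ also occurs, the other $m-2$ prefixes miss some level $\ell\in\{0,\dots,m-2\}$. Call an index *high* or *low* according as its level is above or below $\ell$.

For high $i$ and low $j$, the hypothesis and (3) give

$$V_i(Z_i)\ \ge\ V_i(D_i)+\sum_{s=1}^{\ell+1}V_i(Q_{i,s})\ >\ V_i(D_j)+\sum_{s=1}^{\ell}V_i(Q_{j,s})\ \ge\ V_i(Z_j).$$

By envy-freeness, every agent with a high index holds a high prefix. By counting, these are all the holders of high prefixes, and each strictly prefers their own to every low prefix. The low prefixes are all shortened, so they violate the certification condition. ∎

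*Proof of Lemma 4.3.* We maintain an envy-free allocation $X$ with residue $W$, starting from empty pieces. Let $G$ be the directed graph with an arc $i\to j$ whenever $i\ne j$ and $i$ does not dominate $j$.

If $G$ is not strongly connected, some nonempty proper set $A$ has no outgoing arcs. It dominates its complement, and we stop. If at any point the allocations made so far leave no residue, we stop with their union and any partition. Otherwise we perform the following round, keeping $G$ fixed throughout it.

*Step 1: Create an advantage.* Run Core on $W$ with all $m$ agents and any cutter $c$. Let $Y$ be the result and $U$ its residue. Put $g_{ij}=V_i(Y_i)-V_i(Y_j)\ge0$. By (1),

$$\sum_j g_{cj}=V_c(W)-\sum_jV_c(Y_j)=V_c(U).$$

This identity is where the number of equal parts must match the number of agents. It gives an index $h$ with $g_{ch}\ge V_c(U)/m$.

*Step 2: Separate the advantages.* With $U$ denoting the current residue, call a pair $(i,j)$

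- *small* if $g_{ij}\le m^{-5}V_i(U)$;
- *large* if $g_{ij}\ge2V_i(U)$.

Our actions can test both conditions. Trimming $Y_i$ to match $Y_j$ removes a piece worth $g_{ij}$ to agent $i$. For smallness, compare this piece with one of $m^5$ equal parts of $U$. For largeness, trim off a part worth $V_i(U)$, if possible, and compare the rest with $U$.

While some pair is neither small nor large, apply Shrink six times with all $m$ agents, and add the resulting allocations to $X$. Every value of the residue falls by a factor of at least $m^6$, so that pair becomes large. Large pairs stay large, so at most $m^2$ repetitions are needed. The pair $(c,h)$ is never small, so it ends up large.

*Step 3: Move the advantage onto an arc.* We find a permutation $\pi$ and an arc $a\to b$ of $G$ such that every $(i,\pi(i))$ is small and $(a,\pi(b))$ is large.

If some arc of $G$ is large, use that arc and the identity permutation. Otherwise all arcs are small. The set $L=\{i:(i,h)\text{ is small}\}$ contains $h$ but not $c$. By strong connectivity, there is an arc $a\to b$ with $a\notin L$ and $b\in L$. Choose a simple path in $G$ from $h$ to $b$. Let $\pi$ send each vertex of the path to its successor, send $b$ to $h$, and fix all other vertices. This has the required properties.

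*Step 4: Repair.* Put $D_j=X_j\cup Y_{\pi(j)}$. Since $X$ is envy-free,

$$V_i(D_i)-V_i(D_j)\ge g_{i,\pi(j)}-g_{i,\pi(i)}.$$

The right side is always at least $-m^{-5}V_i(U)$. For $(i,j)=(a,b)$, it is at least $V_a(U)$. Apply Lemma A.1 to obtain the next envy-free allocation.

*Progress.* Follow each piece as it grows and changes hands. No agent's value falls during a round, since their old piece is contained in one of the new pieces and the new allocation is envy-free. Also, the union of a piece with the residue can only shrink. So an agent who dominated the holder of a piece still dominates its new holder.

Agent $a$ now has value at least $V_a(D_a)\ge V_a(D_b)+V_a(U)$. Thus $a$ dominates the holder of the piece containing $D_b$, which was not true at the start of the round. There are only $m^2$ pairs of an agent and a piece, so there are at most $m^2$ rounds. ∎

### A.4 Proof of Corollary 5.1

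The set of all primes up to $n$ makes $n$ good. It has $O(n/\log n)$ members, whose product is at most $4^n$. Together with Section 4.3, this gives both upper bounds.

For the lower bounds, let $r(k)$ count the ordered pairs of primes with sum $k$, and put $f(k)=k/\varphi(k)$, where $\varphi$ is Euler's function. We use three classical estimates, all with absolute implied constants.

- **Vinogradov's theorem.** For large odd $N$, $\sum_{p<N}r(N-p)\gg N^2/\log^3N$ [Nathanson 1996, Chapter 8].
- **The sieve bound.** For $1\le k\le N$, $r(k)\ll f(k)\,N/\log^2N$ [Nathanson 1996, Chapter 7].
- **The Brun–Titchmarsh inequality.** For $d\le\sqrt N$, each residue class modulo $d$ contains $O(N/(\varphi(d)\log N))$ primes below $N$ [Montgomery and Vaughan 1973].

Suppose $N$ is large, odd, and good. Every triple of primes with sum $N$ contains a member of $S$. By symmetry, at least a third of the ordered triples begin with one. The first two estimates give

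$$\sum_{p\in S,\ p<N}f(N-p)\gg N/\log N. \tag{4}$$

Write $f(k)^2=\sum_{d\mid k}\beta(d)$. The function $\beta$ is multiplicative and supported on squarefree integers, with $\beta(q)=(2q-1)/(q-1)^2\le6/q$ at each prime $q$. Hence $\beta(d)\ll d^{-1/2}$.

We count the primes $p<N$ with $d\mid N-p$ by Brun–Titchmarsh when $d\le\sqrt N$, and by the trivial bound $N/d$ otherwise. This yields

$$\sum_{p<N}f(N-p)^2\ \ll\ \frac N{\log N}\sum_{d\le\sqrt N}\frac{1}{d^{1/2}\varphi(d)}+N\sum_{d>\sqrt N}d^{-3/2}\ \ll\ \frac N{\log N}.$$

Applying Cauchy–Schwarz to (4) gives $|S|\gg N/\log N$.

Now let $n$ be large, even, and good. If $S$ contains every odd prime up to $n/2$, then $|S|\gg n/\log n$ already. Otherwise choose an odd prime $q\le n/2$ outside $S$. The number $N=n-q$ is odd, good, and at least $n/2$, so the odd case applies.

Finally, suppose a correct program has rational constants with common denominator $D$. It is a $\mathbb Z[1/D]$-program. By Theorem 2.2, $n$ is good for the set $S$ of prime factors of $D$. Therefore $D\ge|S|!\ge2^{\Omega(n)}$. ∎
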